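# A Short Proof of the Refutable Inferability of Simple Functions Computed by Loop Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

A refutably inferring machine must identify every function in its hypothesis space and reject the space on every other function. Miyahara (1995) stated that $\mathcal{F}Loop(1)$, the class of functions computed by loop programs without nested loops, is the union of two rich series of refutably and finitely inferable classes. The series are obtained by bounding the number of predecessors and the product of the divisors in an expression.

We derive this theorem from one short induction on the values of an expression along an arithmetic progression. The induction yields a finite test set, a bound on the search for a hypothesis, and the strictness of both series. No multidimensional structure theorem, interpolation formula or interleaved search is needed. The bound on the search also closes a gap in the original proof.

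## 1. Introduction

A discovery system should be able to report that no law in its hypothesis space fits the data. Mukouchi and Arikawa [MA95] formalized this requirement as refutable inference. Its general theory for recursive functions was developed in [JKWZ03], and real-valued functions were treated in [HHMA05].

Miyahara [Miy95] considered a concrete programming system, the loop programs of Meyer and Ritchie [MR67]. His main theorem [Miy95, Theorem 3] slices $\mathcal{F}Loop(1)$, which is not refutably inferable, into rich series of classes which are. His is the only earlier proof known to us. It imports from Tsichritzis [Tsi70] a piecewise linear description of these functions on $N^n$ and an equivalence test. His machine interpolates a list of candidates, removes duplicates, eliminates all but one, and then interleaves two unbounded searches. On some targets outside the class neither search ends, so the machine fails to refute (Example 1 below).

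Our proof varies only one variable at a time. Lemma 1 says that an expression maps a suitable arithmetic progression to a progression which is either constant or large from its first term on. Applied to an input variable, this gives the test set and the strictness of the series. Applied to a variable put in place of a subexpression, it bounds the height of a smallest expression fitting the data. The machine then needs just one finite search. The only result quoted without proof is the classical identity between $\mathcal{F}Loop(1)$ and the simple functions, which serves only to name the union of the series.

Several ingredients come from earlier work. Linearity along progressions and the test set of Lemma 2 are due to Tsichritzis, and we reprove them. The plan of waiting for a cube of examples and guessing once is Miyahara's, and our separating functions adapt one of his. The argument for Theorem 2 follows Mukouchi and Arikawa. Lemma 3 uses the standard pumping argument for tree automata [CDG07]. Classifying subexpressions by finite information about their values on examples is familiar in program synthesis [WDS18, KM23], and Hu et al. [HCDR20] decide a related consistency problem by means of semilinear sets. Our contribution is to obtain the whole theorem, including the missing step, from Lemma 1.

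Section 2 fixes the learning model. Section 3 introduces the programs and proves Lemma 1. Section 4 treats $\mathcal{F}Loop(1)$ itself, and Section 5 proves the main theorem.

## 2. Refutable Inference and Rich Series

We use the framework of [MA95, Miy95]. Let $N=\{0,1,2,\ldots\}$. A *function* is a total map $N^n\to N$ of some arity $n\ge1$. A *finite graph* is a map $e$ from a finite subset of $N^n$ to $N$, and an $n$-ary function *explains* $e$ if it extends $e$. A *presentation* of $f$ lists all examples $(\mathbf{x},f(\mathbf{x}))$ in any order, possibly with repetitions. We put $Cube(n,K)=\{0,\ldots,K-1\}^n$.

For a set $Q$ of programs, $\mathcal{F}Q$ is the class of functions they compute. Our sets $Q$ are decidable and their programs always halt. Listing $Q$ therefore makes $\mathcal{F}Q$ an indexed family of recursive functions, and we identify a program with its index.

**Definition 1.** An *RIIM* is an algorithm which reads a presentation, may output programs, and may output "refute" and stop. It *refutably infers* a class $C$ if the following hold for every function $f$, recursive or not, and every presentation of $f$.

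- If $f\in C$, it never refutes, and its outputs converge to a program of the class computing $f$.
- If $f\notin C$, it eventually refutes.

It infers $C$ *refutably and finitely* if, in addition, it outputs only one program when $f\in C$.

**Definition 2.** Let $C_*$ be a class which is not refutably inferable. Consider a family of classes with one (respectively two) integer parameters, each ranging upward from a least value. It is a *1-dimensional* (respectively *2-dimensional*) *rich series of refutably inferable classes slicing* $C_*$ if:

(a) the first class has a refutably inferable subclass with infinitely many functions of each arity;

(b) every class is refutably inferable, and raising any one parameter by 1 adds infinitely many functions of each arity;

(c) the union of the classes is $C_*$.

(One clause of the definition in [Miy95] is printed with arity $\ge0$. We read it as $\ge1$, since the series there contain only programs of positive arity.)

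## 3. Simple Functions on Arithmetic Progressions

A *loop program* [MR67] is built from the assignments `X:=0`, `X:=Y`, `X:=X+1` and the construct `LOOP X ... END`, which repeats its body as many times as the value of `X` on entry. $Loop(1)$ is the set of loop programs with no loop inside another.

**Definition 3.** An $n$-ary *SF-program* is a term built from $0,x_1,\ldots,x_n$ with the following operations, where $a\ge1$ is a constant called a *divisor*:

$$succ(y)=y+1,\qquad pred(y)=\max(y-1,0),\qquad plus(y,z)=y+z,$$

$$div(y,a)=\lfloor y/a\rfloor,\qquad mod(y,a)=y\bmod a,\qquad if(y,z)=\begin{cases}y&(z=0),\\0&(z>0).\end{cases}$$

The functions so computed are called *simple*. For an SF-program $g$, let $P_g$ be the number of occurrences of $pred$. Let $D_g$ be the product of the divisors over all occurrences of $div$ and $mod$, the empty product being 1. Put $B_g=(P_g+1)D_g$.

We view a program as a tree in which $div(\cdot,a)$ and $mod(\cdot,a)$ are unary symbols. Its *height* is the largest number of nodes on a path from the root to a leaf. We write numerals and sums as usual, $g\mathbin{\dot-}c$ for $c$ applications of $pred$ to $g$, and $not(g)$ for $if(1,g)$.

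**Theorem 1.** [Tsi70] A function belongs to $\mathcal{F}Loop(1)$ if and only if it is simple.

**Definition 4.** Let $m\ge1$. An *$m$-progression* is a sequence $(u+jv)_{j\in N}$ with $u,v\in N$ such that $v=0$ or $u\ge m$.

Thus an $m$-progression is nondecreasing, and

$$\text{an $m$-progression with a term less than $m$ is constant.}\tag{$*$}$$

**Lemma 1.** Fix all variables but one of an SF-program $g$, and write $g(t)$ for the resulting function. Let $m\ge1$, let $t\ge(P_g+m)D_g$, and let $L$ be a positive multiple of $D_g$. Then $(g(t+jL))_{j\in N}$ is an $m$-progression.

*Proof.* We use induction on $g$, for all $m,t,L$ at once. Taking every $r$-th term of an $m$-progression gives an $m$-progression, so in each step it suffices to treat $L=D_g$.

(i) If $g$ is $0$ or a variable, the sequence is constant or is $(t+j)_j$ with $t\ge m$.

(ii) Let $g$ be $succ(h)$, $plus(h,h')$ or $if(h,h')$. By induction with the same $m,t,L$, the arguments give $m$-progressions. Successors and sums of $m$-progressions are $m$-progressions. By $(*)$, the sequence of $h'$ is zero everywhere or nowhere, so $if(h,h')$ gives the sequence of $h$ or the zero sequence.

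(iii) Let $g=pred(h)$. Then $t\ge(P_h+m+1)D_h$, so $h$ gives an $(m+1)$-progression. Applying $pred$ gives an $m$-progression.

(iv) Let $g$ be $div(h,a)$ or $mod(h,a)$. Then $D_g=aD_h$ and $t\ge(P_h+am)D_h$. By induction, $h(t+iD_h)=u+iv$ for all $i\in N$, where $v=0$ or $u\ge am$. Hence $h(t+jD_g)=u+ajv$. The residue modulo $a$ is constant. The quotient is $\lfloor u/a\rfloor+jv$, where $v=0$ or $\lfloor u/a\rfloor\ge m$. □

## 4. The Class of All Simple Functions Is Not Refutably Inferable

Definition 2 requires the following fact from [Miy95], for which we include a direct proof.

**Theorem 2.** $\mathcal{F}Loop(1)$ is not refutably inferable.

*Proof.* For $a\in N$, the program $\delta_a(x)=(x\mathbin{\dot-}a)+not((x+1)\mathbin{\dot-}a)$ vanishes exactly at $x=a$. So every unary finite graph $e$ is explained by the simple function $\sum_a if(e(a),\delta_a(x))$, where $a$ ranges over the domain of $e$.

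By countability, some unary function is not simple. An RIIM for $\mathcal{F}Loop(1)$ would refute after finitely many examples of it. The same examples begin a presentation of a simple function, on which the RIIM must not refute. □

## 5. Rich Series of Refutably Inferable Classes of Simple Functions

**Definition 5.** For $c\ge0$, $d\ge1$ and $k\ge3$, define the following sets of SF-programs of all arities:

$$S(c,d)=\{g\mid P_g\le c,\ D_g\le d\},\qquad S(k)=\{g\mid (P_g+3)D_g\le k\}.$$

In [Miy95] they are written $Simple(\#pred\le c,\Pi dvs\le d)$ and $Simple((\#pred+3)\Pi dvs\le k)$.

We first apply Lemma 1 to an input variable.

**Lemma 2.** Let $g,h$ be $n$-ary SF-programs, let $L$ be a positive common multiple of $D_g$ and $D_h$, and let $K\ge\max(B_g,B_h)+2L$. If $g$ and $h$ agree on $Cube(n,K)$, they agree everywhere.

*Proof.* Otherwise take a point of disagreement with least coordinate sum. One of its coordinates is some $t\ge K$. Fix the others. Lemma 1, with $m=1$ and starting point $t-2L$, gives

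$$g(t)=2g(t-L)-g(t-2L),\qquad h(t)=2h(t-L)-h(t-2L).$$

The right-hand sides are equal by minimality, a contradiction. □

Next we apply Lemma 1 to a variable standing for a subprogram.

**Lemma 3.** Let $e$ be a finite graph with domain $X$ and with all values less than $m$, where $m\ge1$. If an SF-program $g$ explains $e$, then so does an SF-program $g'$ such that $P_{g'}\le P_g$, $D_{g'}$ divides $D_g$, and the height of $g'$ is at most $((P_g+m+1)D_g)^{|X|}$.

*Proof.* Put $D=D_g$ and $T=(P_g+m)D$. Partition $N$ into $T+D$ *blocks*: the singletons $\{0\},\ldots,\{T-1\}$, and the sets $\{t+jD\mid j\in N\}$ for $T\le t<T+D$.

Among the programs $g'$ which explain $e$ and satisfy $P_{g'}\le P_g$ and $D_{g'}\mid D$, choose one with fewest nodes. Label each node by recording, for every $\mathbf{x}\in X$, the block containing the value of its subprogram at $\mathbf{x}$. There are $(T+D)^{|X|}$ possible labels, so it suffices to show that no label repeats on a path from the root.

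Suppose that a subprogram $h$ and a proper subprogram $h'$ of $h$ have the same label. Replace this occurrence of $h$ in $g'$ by a new variable $y$. We get an SF-program $G(\mathbf{x},y)$ with $P_G\le P_g$ and $D_G\mid D$. We claim that, for all $\mathbf{x}\in X$,

$$G(\mathbf{x},h'(\mathbf{x}))=G(\mathbf{x},h(\mathbf{x}))=e(\mathbf{x}).$$

This is clear if the common block of $h(\mathbf{x})$ and $h'(\mathbf{x})$ is a singleton. Otherwise the block is $\{t+jD\mid j\in N\}$ with $t\ge T$, and $(G(\mathbf{x},t+jD))_j$ is an $m$-progression by Lemma 1. One of its terms is $e(\mathbf{x})<m$, so it is constant by $(*)$. This proves the claim.

Hence replacing $h$ by $h'$ gives a smaller program explaining $e$. The replacement only deletes nodes, so the conditions on predecessors and divisors still hold. This contradicts the choice of $g'$. □

Let $Q$ be $S(c,d)$ or $S(k)$. In the second case put $c=d=k$, so that $Q\subseteq S(c,d)$ in both cases. One machine serves both series.

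```
procedure INFER(Q);
input: a presentation of a function f;
begin
  read the arity n from the first example;
  K := (c+1)d + 2(d!);
  read examples until the restriction e of f to Cube(n,K) is known;
  m := 1 + (the largest value of e);
  H := ((c+m+1)d)^(K^n);
  search the n-ary programs in Q of height at most H
    for a program g that explains e;
  if there is none then output "refute" and stop;
  output g;
  for each example (x,y) of the presentation, from the first on, do
    if g(x) ≠ y then output "refute" and stop
end
```

The search is finite, because these programs are trees of bounded height over a finite alphabet: they use at most $n$ variables, and their divisors are at most $d$.

The theorem in [Miy95] also calls the second series maximal with respect to the amount of data needed to determine all candidates, but does not define this formally. The cube used there for a program $g$ has side $B_g+2D_g=(P_g+3)D_g$. So $S(k)$ is, by definition, the largest set of programs whose cubes have side at most $k$. Part (3) below adds a precise maximality statement about the functions themselves. A *candidate* for a finite graph $e$ in a class is a member of the class which explains $e$.

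**Theorem 3.** (1) Each class $\mathcal{F}S(c,d)$, with $c\ge0$ and $d\ge1$, is refutably and finitely inferable. These classes form a 2-dimensional rich series of refutably inferable classes slicing $\mathcal{F}Loop(1)$.

(2) Each class $\mathcal{F}S(k)$, with $k\ge3$, is refutably and finitely inferable. These classes form a 1-dimensional rich series of refutably inferable classes slicing $\mathcal{F}Loop(1)$.

(3) Let $n\ge1$ and $k\ge3$. A finite graph $e$ with domain $Cube(n,k)$ has at most $\lfloor k/3\rfloor$ candidates in $\mathcal{F}S(k)$, and programs for all of them can be computed from $e$. In every later class of the series, the number of candidates is unbounded as $e$ varies.

*Proof.* We prove (1) and (2) together.

*Inference.* Run INFER($Q$) on a presentation of $f$. Suppose $f\in\mathcal{F}Q$. Membership in $Q$ is preserved when $P_g$ and $D_g$ do not increase, so the search succeeds by Lemma 3. The program found computes $f$, by Lemma 2 with $L=d!$. Thus the machine outputs one correct program and never refutes.

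Suppose $f\notin\mathcal{F}Q$. Either the search fails, or the program found differs from $f$ on some example of the presentation. In both cases the machine refutes.

*Richness.* The first classes $\mathcal{F}S(0,1)$ and $\mathcal{F}S(3)$ contain all constant functions, so each serves as its own subclass in Definition 2(a). Every SF-program lies in some $S(c,d)$ and in some $S(k)$. Hence both unions are $\mathcal{F}Loop(1)$, which is not refutably inferable by Theorem 2.

It remains to find infinitely many new functions at each step. For any arity and any $s\in N$, consider

$$w_{c,d,s}(\mathbf{x})=s+not(div(x_1,d)\mathbin{\dot-}c).$$

This program has $c$ predecessors and divisor product $d$. Its value is $s+1$ for $x_1<(c+1)d$, and $s$ otherwise. Every program $h$ computing the same function satisfies

$$B_h\ge(c+1)d.$$

Indeed, otherwise Lemma 1 applies to $x_1$ with $m=1$ and $t=(c+1)d-1$, and gives $s+1=h(t)\le h(t+D_h)=s$.

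All $h\in S(c,d)$ have $B_h\le(c+1)d$. So $w_{c+1,d,s}\in S(c+1,d)$ and $w_{c,d+1,s}\in S(c,d+1)$ compute functions outside $\mathcal{F}S(c,d)$. All $h\in S(k)$ have $B_h\le k-2D_h\le k-2$. So $w_{k-2,1,s}\in S(k+1)$ computes a function outside $\mathcal{F}S(k)$. Letting $s$ vary completes the proof of (1) and (2).

*Maximality.* If $g,h\in S(k)$ both explain $e$ and $D_h\mid D_g$, they compute the same function, by Lemma 2 with $L=D_g$ and $K=k$. Since $1\le D_g\le k/3$, there are at most $\lfloor k/3\rfloor$ candidates. The same observation shows that the program $g'$ of Lemma 3 is equivalent to $g$. So a finite search up to a height computed from $e$ finds every candidate.

For $r\in N$ and $0\le i\le r$, consider

$$if\bigl(\,ix_1+(r-i)(k-1),\ not(x_1\mathbin{\dot-}(k-2))\,\bigr)\in S(k+1),$$

where $ix_1$ is a sum of $i$ copies of $x_1$. Its value is $0$ for $x_1\le k-2$, is $r(k-1)$ for $x_1=k-1$, and is $r(k-1)+i$ for $x_1=k$. Thus $r+1$ distinct functions agree on $Cube(n,k)$, and they belong to every class after $\mathcal{F}S(k)$. As $r$ is arbitrary, (3) follows. □

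The following example shows why the search for a program has to be bounded.

**Example 1.** Let $c=0$, $d=1$ and $f(x)=x\mathbin{\dot-}1$. The sequence $f(1),f(2),f(3),\ldots$ is $0,1,2,\ldots$, which is not a 1-progression. Hence $f\notin\mathcal{F}S(0,1)$ by Lemma 1.

The procedure $RIIM\_SF(0,1)$ of [Miy95] reads the values $0,0,1$ on $Cube(1,3)$ and interpolates $f$ itself as its only hypothesis. It then waits for an example contradicting $f$, while searching $S(0,1)$ for a program computing $f$. Neither exists, so it never refutes. INFER refutes on this target by Theorem 3.

## 6. Concluding Remarks

We have proved Miyahara's theorem for both series and all arities by one induction on SF-programs. The condition "$v=0$ or $u\ge m$" carries the induction through $if$ and $pred$. It also shows that a small output depends on a large intermediate value only through its residue, which makes the search for a hypothesis finite. We have not tried to make the height bound or the machine efficient.
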